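\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\li}{\mathsf{l}}
\newcommand{\ee}{\mathsf{e}}
\allowdisplaybreaks
\begin{document}

\title{Arbitrarily Varying Wiretap Channels with an Informed Jammer: No Algorithm Approximates the Mean Secrecy Capacity from Below}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A jammer who knows the transmitted codeword in advance can use the channel state to describe it to an eavesdropper. We study the finite Arbitrarily Varying Wiretap Channel (AVWC) with such a jammer, without assuming a best channel to the eavesdropper. Common Randomness (CR) is known to the eavesdropper but not to the jammer, and the leakage is averaged over it.

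From any Turing machine we construct an AVWC whose secrecy capacity is zero if the machine halts and at least one bit otherwise. Its main channel does not depend on the state. Hence the capacity is uncomputable, and it is not even a supremum of computable finite-letter expressions, as it is for an uninformed jammer. We also determine the capacity whenever there is a worst channel to the legitimate receiver, for an arbitrary channel to the eavesdropper. It is achieved by layered coding with single-letter auxiliary variables, and it is an infimum of finite-letter expressions.
\end{abstract}

\section{Introduction}
Confidential communication has to withstand adversaries who interfere as well as listen. Against a listener alone, the optimal rate was found by Wyner \cite{Wyner} for degraded channels and by Csisz\'ar and K\"orner \cite{CK} in general. In this work the listener has an accomplice who sees the channel input and controls the channel state.

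\subsection{Arbitrarily Varying Channels (AVCs) with Side Information}
In \cite{BBT}, the AVC is introduced and its random code capacity is determined. In \cite{Ahlswede}, random and deterministic codes are related. In \cite{Sarwate,CaiChanGrant}, the jammer knows the codeword non-causally, and the random code capacity is expressed through the row convex closure of the channel. In \cite{BCC}, this is extended to classical-quantum channels. Without secrecy, an informed jammer thus leads to a single-letter formula.

\subsection{Arbitrarily Varying Wiretap Channels (AVWCs)}
In \cite{Molavian,BBS}, CR assisted secrecy rates are derived for an uninformed jammer, with the leakage averaged over the CR. In \cite{WNB}, this is called the mean secrecy criterion, and the capacity is shown to be a supremum of finite-letter expressions. In \cite{GCP}, a single-letter formula is given for type constrained states. In \cite{BCCG}, strong and semantic secrecy are compared for general families of jamming strategies.

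\subsection{AVWCs with Side Information}
The closest work is that of Janda, Wiese, Jorswieck and Boche \cite{JWJB}, whose system model we adopt. They give a single-letter formula for a jammer who knows the codeword, provided that there is a best channel to the eavesdropper. As they point out, this hypothesis prevents the jammer from encoding information into the state. In \cite{YE}, particular relaying protocols that help an eavesdropper are compared. In \cite{YLE}, a game with a helper who cannot hear the source is solved, and the case of a helper who can is left open. The jammer's task is related to state amplification \cite{KSC}.

\subsection{Computability of Capacities}
In \cite{EPG}, the capacity of finite-state channels is shown to be uncomputable. In \cite{Quantum,Gaussian}, the same is shown for the quantum capacity and for Gaussian networks. Uncomputability does not by itself exclude a regularized formula. The quantum capacity, for instance, is a supremum of computable terms, so every rate below it can be certified by a finite calculation.

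\subsection{Contribution}
We remove the best channel hypothesis, under the mean secrecy criterion. The relation to the maximal criterion of \cite{JWJB} is explained in Section \ref{sec:disc}.

Our main result is that it is undecidable whether the capacity is zero or at least one bit. The capacity vanishes when the machine \emph{halts}. Therefore every algorithmic list of achievable rates misses some channel of capacity at least one entirely. The jammer is himself an encoder, and it is his best code that cannot be found.

We complement this with an achievable rate for every AVWC and a matching converse when there is a worst channel to the receiver. This class contains the channels of our main result. In the resulting formula, only the jammer needs long blocks. Table \ref{tab} gives an overview.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Jammer knows & Assumption & Secrecy capacity\\ \hline\hline
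\cite{WNB} & nothing & none & supremum of finite-letter terms\\ \hline
\cite{GCP} & nothing & states of fixed type & single-letter\\ \hline
\cite{JWJB} & codeword & best channel to Eve & single-letter\\ \hline
Theorem \ref{th:hard} & codeword & state-independent main channel & uncomputable, even from below\\ \hline
Theorem \ref{th:cap} & codeword & worst channel to Bob & infimum of finite-letter terms\\ \hline
\end{tabular}
\caption{Results on CR assisted secrecy capacities.}\label{tab}
\end{table}

The source of undecidability is the theorem of Bowen, Chapman, Lubotzky and Vidick on subgroup tests \cite{BCLV,BCV}. We extract permutations from an arbitrary jamming strategy with the Friedgut--Kalai--Naor theorem \cite{FKN}. Our codes follow the random binning method of \cite{YAG}, with a blowing-up step in the spirit of \cite{KK}. The converse uses the pinning method of \cite{Montanari,CKPZ}. Its interpolation is inspired by the one-sided bounds in \cite{CL,Mourrat}.

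Section \ref{sec:model} defines the model, Section \ref{sec:res} states the results, and Section \ref{sec:disc} discusses them. The theorems are proved in the appendices.

\paragraph*{Notation}
Alphabets are finite and logarithms have base $2$. The binary entropy is $h_2$, the Hamming distance is $d_H$, and $[n]=\{1,\dots,n\}$. Symbols introduced in an appendix are local to it.

\section{System Model}\label{sec:model}
Alice sends $X^n$. The jammer Jim sees all of $X^n$ and then selects the states $S^n$. Bob receives $Y^n$ and Eve receives $Z^n$. The CR is available to Alice, Bob and Eve. Jim knows the code, but he is told neither the CR nor the message.

\begin{defi}[AVWC]
An AVWC $(\mathcal W,\mathcal V)$ consists of two memoryless channels $W(y|x,s)$ and $V(z|x,s)$. A \emph{strategy} of length $n$ is a map $f:\cX^n\to\mathcal S^n$. These maps form the set $\cF_n$, and $\cF=\bigcup_n\cF_n$. The outputs under $S^n=f(X^n)$ are $Y_f^n$ and $Z_f^n$.
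\end{defi}

\begin{defi}[CR Assisted Wiretap Code]
A code consists of a finite random variable $U$, stochastic encoders $E_u(x^n|j)$ for the messages $j\in[J_n]$, and decoders $\varphi_u:\mathcal Y^n\to[J_n]$. The message $J$ is uniform and independent of $U$.
\end{defi}

\begin{defi}[Mean Secrecy Capacity]
A rate $R$ is achievable if there are codes with $\liminf\frac1n\log J_n\ge R$ and
\[
\max_{f\in\cF_n}\max_j\Pr\{\varphi_U(Y_f^n)\ne j\mid J=j\}\to0,\qquad \max_{f\in\cF_n}I(J;Z_f^n|U)\to0 .
\]
The supremum of the achievable rates is $C_S(\mathcal W,\mathcal V)$.
\end{defi}

\begin{remark}
Our upper bounds use only vanishing average error and leakage $o(n)$. Our codes have vanishing leakage for every message distribution.
\end{remark}

\begin{defi}[Worst Channel to the Receiver]
The row convex closure consists of the channels $W_\theta(y|x)=\sum_s\theta(s|x)W(y|x,s)$, with outputs $Y_\theta$. A member $W_{\theta^*}$ is a \emph{worst channel} if $I(\Psi;Y_{\theta^*})\le I(\Psi;Y_\theta)$ for all $\theta$ and all laws of a pair $(\Psi,X)$, where $X$ is the channel input.
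\end{defi}

A worst channel exists if $W$ does not depend on $s$. More generally, it exists if one $W_\theta$ is a degraded version of all the others.

\begin{defi}[Chain]
A \emph{chain} is a tuple $(A_1,\dots,A_r,\Psi,X)$ of finite random variables in which $A_k$ is a function of $A_{k+1}$ and $A_r$ is a function of $\Psi$. For $f\in\cF_m$, take $m$ independent copies of the chain, send $X^m$, and put
\[
L_f(A_k)=\tfrac1m I(\Psi^m;Z_f^m|A_k^m).
\]
\end{defi}

\section{Main Results}\label{sec:res}
\subsection{Uncomputability of the Secrecy Capacity}
\begin{theo}\label{th:hard}
There is an algorithm that maps every Turing machine $\mathcal M$ to a finite AVWC, with rational transition probabilities and a state-independent main channel, such that
\[
C_S=0\quad\text{if $\mathcal M$ halts},\qquad C_S\ge1\quad\text{if $\mathcal M$ does not halt}.
\]
\end{theo}
\begin{proof}See Appendix \ref{ap:hard}.\end{proof}

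\begin{cor}
Consider rational AVWCs with a state-independent main channel.
\begin{enumerate}
\item No algorithm computes $C_S$ to within $1/3$ bit.
\item Suppose an algorithm, given a channel, lists rational numbers that do not exceed $C_S$. Then there is a channel with $C_S\ge1$ for which it lists no positive number.
\item There is no formula $C_S=\sup_kF_k(\mathcal W,\mathcal V)$ in which $F_k$ can be computed to any precision from $k$ and the channel.
\end{enumerate}
\end{cor}
\begin{proof}
If 1) failed, halting would be decidable. If 2) failed, the non-halting machines could be enumerated. Statement 3) follows from 2).
\end{proof}

\subsection{Capacity Formula with a Worst Channel to the Receiver}
Define
\begin{align}
R^*&=\sup_{\text{chains}}\ \inf_{f\in\cF}\ \max_k\Big[\min_\theta I(\Psi;Y_\theta|A_k)-L_f(A_k)\Big],\label{eq:R}\\
R_m^*&=\sup_{\text{chains},\,\pi}\ \min_{f\in\cF_m}\ \sum_k\pi_k\Big[\min_\theta I(\Psi;Y_\theta|A_k)-L_f(A_k)\Big],\label{eq:Rm}
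\end{align}
where $\pi$ is a probability vector on the layers $k\in[r]$.

\begin{theo}\label{th:ach}
Every AVWC satisfies $C_S\ge R^*$.
\end{theo}
\begin{proof}See Appendix \ref{ap:ach}.\end{proof}

\begin{theo}\label{th:cap}
If there is a worst channel to the receiver, then
\[
C_S=R^*=\inf_{m\ge1}R_m^* .
\]
For rational AVWCs with a state-independent main channel, $R_m^*$ can be computed to any precision from $m$ and the channel.
\end{theo}
\begin{proof}See Appendix \ref{ap:cap}.\end{proof}

For a state-independent main channel, the capacity can thus be approached algorithmically from above but not from below.

\section{Discussion}\label{sec:disc}
\subsection{Relation to the best channel hypothesis and the maximal criterion}
In \cite{JWJB}, a best channel is a memoryless channel $V_{\theta^*}$ of which every channel that Jim can create, at every block length, is a degraded version. Suppose that one exists and that $V(\cdot|x_0,s)\neq V(\cdot|x_0,s')$ for some $x_0,s,s'$. For $x\ne x'$, let Jim answer $(x,x_0,\dots,x_0)$ with the constant state $s$ and $(x',x_0,\dots,x_0)$ with $s'$. Eve distinguishes these inputs with vanishing error. Hence $V_{\theta^*}(\cdot|x)$ and $V_{\theta^*}(\cdot|x')$ have disjoint supports. So the hypothesis holds only if Eve's channel is state-independent or Jim can show her the input. Theorem \ref{th:cap} places no condition on Eve's channel.

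The leakage in \cite{JWJB} is $\max_f\max_uI(J;Z_f^n|U=u)$. There $f$ may be matched to $u$, so secrecy is demanded even against a jammer who has learned the CR. The mean criterion keeps the CR hidden from Jim in both requirements. For a state-independent $V$ the two criteria give the same capacity, since the rare $u$ with large leakage can be discarded. Our theorems concern the mean criterion only.

\subsection{Example}
A small example shows the mechanism behind Theorem \ref{th:hard}. An input consists of two bits, and Bob sees one of them, chosen at random. A state also consists of two bits, and Eve sees one of them. With probability $\kappa$ she also sees the parity of all four bits.

Let Jim pair the positions and use each input as the state of the other position. Then Eve obtains what Bob would, and the two parities agree. Jim can exploit this redundancy by adding a bit of his own to one state bit. The sum of the parities is then an erasure channel with success probability $\kappa^2$. Eve decodes it and removes his additions.

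Likewise, a cycle of length $\ell$ yields spare capacity $\kappa^\ell$. In the example a position could simply be paired with itself. In Appendix \ref{ap:hard} we restrict the wirings that Jim can afford, so that he has enough spare capacity only if a given subgroup test can be passed.

\subsection{Summary}
Once the jammer can signal to the eavesdropper, the mean secrecy capacity has no computable formula, and no algorithmic family of inner bounds is tight. With a worst channel to the receiver it is nevertheless characterized exactly, by a regularization over the jammer alone. We do not know whether $C_S=R^*$ without a worst channel. The alphabets in Theorem \ref{th:hard} grow with the machine, and we make no claim for fixed small alphabets.

\appendices
\section{Auxiliary Results}
For permutations $(\sigma_g)_{g\in\mathcal G}$ of a finite set and a word $w$ over $\mathcal G^\pm=\mathcal G\cup\mathcal G^{-1}$, let $\sigma_w$ apply the letters of $w$ in order.

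\begin{lem}[Subgroup tests \cite{BCLV,BCV}]\label{lem:test}
From a Turing machine $\mathcal M$ one can compute a finite set $\mathcal G$, a finite set $\mathcal K$ of nonempty words, a family $\mathcal D$ of subsets of $\mathcal K$ and a rational $\epsilon_0\in(0,1]$ with the following property. Call a point $i$ accepted if $\{w\in\mathcal K:\sigma_w(i)=i\}\in\mathcal D$. If $\mathcal M$ halts, there are permutations of a nonempty finite set for which all points are accepted. Otherwise, for all permutations of any finite set, at least a fraction $\epsilon_0$ of the points is rejected.
\end{lem}
This combines the main theorem of \cite{BCV} with the reduction from tailored games to subgroup tests in \cite{BCLV}. A test there draws one of finitely many challenges at random. We accept a point if it passes all of them.

\begin{lem}[Friedgut--Kalai--Naor \cite{FKN}]\label{lem:fkn}
There is an absolute constant $c_0$ such that the following holds under the uniform law. If $F:\{0,1\}^N\to\{\pm1\}$ satisfies $\E(F-F_1)^2\le\delta$ for a real affine function $F_1$, then $F$ differs with probability at most $c_0\delta$ from a $\pm1$-valued function of at most one coordinate.
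\end{lem}

\begin{lem}[Marton \cite{Marton}]\label{lem:marton}
A product law $P$ and any law $\tilde P$ on sequences of length $n$ have a coupling with $\E d_H\le\sqrt{nD(\tilde P\|P)}$.
\end{lem}

\begin{lem}[Leftover hashing \cite{Renner}]\label{lem:hash}
Let $g$ be drawn from a two-universal family with values in $\{0,1\}^l$, independently of $(\Psi,E)$. Replacing $g(\Psi)$ by an independent uniform string changes the law of $(g,g(\Psi),E)$ by at most $\Pr\{P(\Psi|E)>2^{-t}\}+2^{(l-t)/2}$ in total variation, for every $t$.
\end{lem}

\begin{lem}[Random transpositions \cite{DS}]\label{lem:ds}
For a uniform permutation $\Pi$ of $[n]$ and independent uniform $i,j\in[n]$, every real function $F$ satisfies $\operatorname{Var}F(\Pi)\le\frac n4\E\big(F(\Pi)-F(\Pi\circ(i\,j))\big)^2$.
\end{lem}

\section{Proof of Theorem \ref{th:hard}}\label{ap:hard}
\subsection{A problem about cycles}
Take the data of Lemma \ref{lem:test}. We may assume $\mathcal D\ne\emptyset$, since otherwise $\mathcal M$ does not halt and any channel of capacity one will do. The \emph{rules} are the following words, regarded as distinct objects:
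\begin{itemize}
\item $gg^{-1}$ for every $g\in\mathcal G$;
\item $w$, and three copies of $ww^{-1}$, for every $w\in\mathcal K$.
\end{itemize}
A \emph{port} $p$ is a position in a rule. Its letter is $g(p)$, the length of its rule is $\ell(p)$, and its cyclic successor and predecessor in the rule are $p^+$ and $p^-$. Number the ports $1,\dots,P$, and let $\ell_*=\max_p\ell(p)$. A set $c$ of ports is \emph{admissible} if
\begin{enumerate}
\item it contains the first port of every rule $gg^{-1}$;
\item it never contains both position $1$ and position $|w|+1$ of the same copy of $ww^{-1}$;
\item for some $D\in\mathcal D$, it contains the first port of the rule $w$ for all $w\in D$, and the first port of some copy of $ww^{-1}$ for all $w\in\mathcal K\setminus D$.
\end{enumerate}
A \emph{configuration} on $[n]$ consists of partial maps $\pi_g$ of $[n]$, for $g\in\mathcal G^\pm$, and admissible sets $c_1,\dots,c_n$. A \emph{node} $a=(i,p)$ is \emph{active} if $p\in c_i$. Its successor, if defined, is $a^+=(\pi_{g(p)}(i),p^+)$. An active node is \emph{closed} if $\ell(p)$ successor steps lead through active nodes back to it. Otherwise it is \emph{open}. The closed nodes form disjoint cycles.

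\begin{lem}\label{lem:cyc}
If $\mathcal M$ halts, there is a configuration with permutations $\pi_g$ and no open node. Otherwise every configuration on $[n]$ has at least $\epsilon_1n$ open nodes, where $\epsilon_1=\epsilon_0/(1+\sum_{w\in\mathcal K}|w|)$.
\end{lem}
\begin{proof}
If all points are accepted, take $\pi_g=\sigma_g$. For each $w$, colour the points moved by $\sigma_w$ with three colours so that $i$ and $\sigma_w(i)$ differ. Starting from every $i$, activate the cycle of each $gg^{-1}$ and the cycle of each $w$ that fixes $i$. For every other $w$, activate the cycle of the copy of $ww^{-1}$ given by the colour of $i$. The resulting sets are admissible, and all active nodes are closed.

Conversely, let a configuration have $b$ open nodes. By 1), $\pi_{g^{-1}}\pi_g$ is the identity on at least $n-b$ points, for each $g\in\mathcal G$. Extend $\pi_g$ from these points to a permutation $\sigma_g$. Then $\pi_g$ and $\sigma_g$ agree outside $b$ points for every $g\in\mathcal G^\pm$. All but $b(1+\sum_w|w|)$ points $i$ therefore carry no open node and have the same walks under $\pi$ and $\sigma$ along all $w\in\mathcal K$.

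For such an $i$, take $D$ from 3). If $w\in D$, then $\sigma_w(i)=i$. If $w\notin D$, some copy of $ww^{-1}$ has position $1$ active at $i$ and position $|w|+1$ active at $\sigma_w(i)$. Then $\sigma_w(i)\ne i$ by 2). So $i$ is accepted, and $b\ge\epsilon_1n$.
\end{proof}

\subsection{Channel Construction}
The set $\cB$ of \emph{switches} contains every $g\in\mathcal G^\pm$ and two elements $p',p''$ for every port $p$. Their weights are
\[
\omega(g)=4P,\qquad\omega(p')=6P-p,\qquad\omega(p'')=6P+p .
\]
Any two weights add up to more than any single weight. Every triple $\cB_p=\{g(p),p',p''\}$ has total weight $16P$, and its three weights determine $p$. Put
\[
\chi=9P^2+1,\quad Q=5\chi\ell_*+1,\quad\kappa=\frac1{2\ell_*Q^{\ell_*}},\quad r_p=\frac{\kappa^{\ell(p)}}{\ell(p)},\quad r=\sum_pr_p,\quad\epsilon_2=\frac{\epsilon_1}4\min_pr_p .
\]
Write $r_a=r_p$ for $a=(i,p)$. Let $m\ge3$ be an integer, fixed in Lemma \ref{lem:sound}, and let $\mathbb F$ be the field with $2^m$ elements. A \emph{line} is a map $x(t)=\alpha+\beta t$ on $\mathbb F$, with slope $\dot x=\beta$. For $\lambda\in\{0,1\}^\cB$, let $\lambda_p\in\mathbb F$ encode the three bits $(\lambda_b)_{b\in\cB_p}$ injectively.

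An \textbf{input} $x=(x^\rr,x^\li,x^\ee)$ consists of
\begin{itemize}
\item a \emph{register} $(x_b(0),x_b(1))$ of two strings of $\omega(b)m^2$ bits, for each switch $b$;
\item a line $x_p$, for each port $p$;
\item an extra string $x^\ee$ of $m_0=\lfloor m(r-\epsilon_2)\rfloor$ bits.
\end{itemize}
A \textbf{state} consists of registers $s_b$ and lines $s_p$ of the same form, symbols $d_p\in\mathbb F$, and an admissible set $c$.

\textbf{Bob} receives a uniform $\lambda\in\{0,1\}^\cB$, the string $x^\ee$, and
\[
x^\rr[\lambda]=(x_b(\lambda_b))_b,\qquad x^\li[\lambda]=(x_p(\lambda_{p^-}))_p .
\]
\textbf{Eve} receives a uniform $\xi\in\{0,1\}^\cB$, the set $c$, and
\[
s^\rr[\xi]=(s_b(\xi_b))_b,\qquad s^\li[\xi]=(s_p(\xi_p))_p .
\]
In addition, each port independently delivers a symbol or an erasure to her. A port $p\in c$ delivers the \emph{check} $\dot x_p+\dot s_p$ with probability $\kappa$. A port $p\notin c$ delivers $d_p$ with probability $r_p$.

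\subsection{The attack when the machine halts}
Fill the block with copies of the configuration from Lemma \ref{lem:cyc}. A bounded number of positions is left over, and we ignore them. Let $\pi_b$ be $\pi_g$ for $b=g$, and $\pi_{g(p)}$ for $b\in\{p',p''\}$. Jim uses the sets $c_i$ and puts $s_{i,b}=x_{\pi_b(i),b}$ and $s_a=x_{a^+}$. At one node of each closed cycle he adds to $s_a$ a line $t\mapsto dt$, with $d\in\mathbb F$ of his choice.

The checks of a closed cycle add up to $d$. The cycle is thus an erasure channel over $\mathbb F$, whose success probability $\kappa^\ell$ is the sum of $r_a$ over its nodes. Each inactive node $a$ is an erasure channel with success probability $r_a$. These channels are independent, and with probability tending to one they deliver $nr-o(n)$ symbols.

Since $m_0<mr$, a random binary linear map of $(x_i^\ee)_i$ into these channels is injective on the delivered coordinates with probability tending to one. Fix a map with this property. On the event of injectivity, which is independent of the input and of $\xi$, Eve recovers all $x_i^\ee$ and removes the added lines. She then holds Bob's output for $\lambda_{\pi_b(i),b}=\xi_{i,b}$, and these bits are independent and uniform. Every code therefore satisfies
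\[
I(J;Z_f^n|U)\ge(1-o(1))I(J;Y^n|U)-O(1).
\]
Fano's inequality gives $C_S=0$.

\subsection{Limits of signalling when the machine does not halt}
\begin{lem}\label{lem:sound}
One can compute $m$ from $\mathcal M$ such that the following holds if $\mathcal M$ does not halt. Let $n\ge1$, let $X=X^n$ be uniform, let $f\in\cF_n$, and put $Z=Z_f^n$. Let $\Lambda\in\{0,1\}^{[n]\times\cB}$ have any joint law with $(X,Z)$. Then $K=(\Lambda,X^\rr[\Lambda],X^\li[\Lambda],X^\ee)$ satisfies
\[
H(K|Z)>(4+|\cB|)n .
\]
\end{lem}
\begin{proof}
Assume the contrary. All constants in $O(\cdot)$ below can be computed from the rules and do not depend on $n$, $m$ or $f$. Put $h_\rr=nm^2\sum_b\omega(b)$ and $h_\li=nmP$. Let $N_{\rm act}$ be the number of nodes that are active under the sets $c_i$ in $S=f(X)$.

We have $H(X)=2h_\rr+2h_\li+nm_0$. Apart from $O(n)$ bits, $Z$ consists of $h_\rr+h_\li$ bits and the delivered symbols. Hence
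\begin{equation}\label{eq:star}
H(X|Z,K)\ge h_\rr+h_\li+nm_0-m\,\E\Big[\kappa N_{\rm act}+\sum_{a\text{ inactive}}r_a\Big]-O(n).
\end{equation}
We call the coordinates $(i,b)$ of $\xi$ \emph{noise bits} and the coordinates $(j,b)$ of $\Lambda$ \emph{labels}. Both have weight $\omega(b)$, and weights of sets are sums.

\emph{Step 1: Each label follows at most one noise bit.}
A \emph{run} is a triple $(\xi^t,Z^t,\Lambda^t)$ that has the original joint law with $X$. Take up to three runs, coupled in any way. Put $Z_t=S^\rr[\xi^t]$ and $K_t=X^\rr[\Lambda^t]$. Let $\Theta$ consist of $X^\li$, $X^\ee$, the $\Lambda^t$, and all parts of the $Z^t$ other than $Z_t$. Then $H(\Theta)=O(nm)$.

Given $\Theta$, both $Z_t$ and $K_t$ are functions of $X^\rr$. We have $H(X^\rr|K_t,\Theta)\le h_\rr$, while \eqref{eq:star} gives $H(X^\rr|K_t,Z_t,\Theta)\ge h_\rr-O(nm)$. Together with our assumption, this yields
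\begin{equation}\label{eq:equiv}
H(K_t|Z_t,\Theta)=O(n),\qquad H(Z_t|K_t,\Theta)=O(nm).
\end{equation}
If $A$ is a set of labels determined by $\Theta$, the registers outside $A$ have entropy at most $m^2\E\omega(A^c)$ given $(K_1,\Theta)$. Thus
\begin{equation}\label{eq:fresh}
H(X_A^\rr|X^\rr_{A^c},K_1,Z_1,\Theta)\ge m^2\,\E\omega(A)-O(nm).
\end{equation}

Now let $\xi^1,\xi^2$ be independent, and let $\xi^3$ copy each coordinate from one of them at random. Complete the three runs independently given $X$ and the $\xi^t$. Let $A$ be the set of labels with $\Lambda^1=\Lambda^2\ne\Lambda^3$. Given $\Theta$, the pair $(K_1,X^\rr_{A^c})$ determines $K_2$, the pair $(Z_1,Z_2)$ determines $Z_3$, and the pair $(K_1,K_3)$ determines $X_A^\rr$. By \eqref{eq:equiv}, the left side of \eqref{eq:fresh} is $O(nm)$. Hence $\E|A|=O(n/m)$.

Fix $X=x$ and a label, and let $F(\xi)=\E[(-1)^{\Lambda_{j,b}}\mid x,\xi]$. Let $F_1$ be the part of degree at most one in its Fourier expansion, and put
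\[
\delta=\E\big((-1)^{\Lambda_{j,b}}-F_1\big)^2=1-\E F_1^2 .
\]
Since $\E F^2\le1$, the label belongs to $A$ with probability
\[
\frac14\Big[1-\hat F(\emptyset)^2-\sum_{T\ne\emptyset}2^{1-|T|}\hat F(T)^2\Big]\ge\frac\delta8 .
\]
The sign of $F_1$ has squared distance at most $\delta$ from $F_1$, and it differs from $(-1)^{\Lambda_{j,b}}$ with probability at most $\delta$. Lemma \ref{lem:fkn} therefore gives labels $\Lambda^*=\Lambda^*(X,\xi)$ with
\begin{equation}\label{eq:ideal}
\E d_H(\Lambda,\Lambda^*)=O(n/m),
\end{equation}
such that, for fixed $X$, each of them is a constant, a noise bit, or the complement of a noise bit. In the last two cases we say that the noise bit \emph{controls} the label.

\emph{Step 2: Control respects the weights.}
Let $T=T(X)$ be the set of noise bits whose weight is smaller than the total weight of the labels they control. Let $A^*$ be the set of these labels, so that $\omega(A^*)\ge\omega(T)+|T|$. Take two runs in which $\xi^2$ is $\xi^1$ flipped on $T$. This is legitimate, since $\xi^2$ is uniform and independent of $X$.

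Let $A$ be the set of labels with $\Lambda^1\neq\Lambda^2$. Then $(K_1,K_2)$ determines $X^\rr_A$, and $H(Z_2|Z_1,\Theta)\le m^2\E\omega(T)$. By \eqref{eq:equiv}, \eqref{eq:fresh} and \eqref{eq:ideal},
\[
\E\omega(A^*)\le\E\omega(A)+O(n/m)\le\E\omega(T)+O(n/m).
\]
So $\E|T|$ and $\E|A^*|$ are $O(n/m)$. Replace the labels in $A^*$ by constants, which preserves \eqref{eq:ideal}. Now every noise bit controls at most one label, and that label has no larger weight.

Put $\pi_g(i)=j$ if the noise bit $(i,g)$ controls the label $(j,g)$. These partial maps are injective. With the sets $c_i$ they form a configuration, which depends only on $X$.

A node $a=(i,p)$ has three noise bits $\{i\}\times\cB_p$. Let $N_t(a)$, for $t=1,2,3$, be the set of nodes $(j,q^+)$ such that the $t$-th of these bits controls a label in $\{j\}\times\cB_q$. These are the input lines whose evaluation point changes when that bit is flipped. If $(j,q^+)$ lies in all three sets, then $\{i\}\times\cB_p$ controls $\{j\}\times\cB_q$ bijectively. The total weights are equal, so the individual weights are equal. It follows that $q=p$ and $j=\pi_{g(p)}(i)$. Hence
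\begin{equation}\label{eq:meet}
N_1(a)\cap N_2(a)\cap N_3(a)\subseteq\{a^+\}.
\end{equation}
The union of the three sets meets the corresponding union of at most $9P^2$ other nodes. So the nodes can be split into $\chi$ classes within which these unions are disjoint.

\emph{Step 3: A state line depends only on the next input line.}
Put $R(\xi)=(X^\li[\Lambda^*(X,\xi)],S^\li[\xi])$ and $B=(X^\rr,X^\ee,\xi,\Lambda^*,R(\xi))$, and let
\[
\eta=h_\li-H(X^\li|B)\ge0 .
\]
In Steps 3 and 4 we use $O(1)$ sets of nodes and of noise bits. They depend on $X$ and on auxiliary randomness, but not on $\xi$. Let $\Theta'$ list $\xi$, these sets, the flipped noise vectors, and the values of $\Lambda^*$ at all these vectors. Then $H(\Theta')=O(n)$. Write $H_*$ and $I_*$ for quantities conditioned on $(B,\Theta')$, and put $\eta'=\eta+H(\Theta')$.

Each input line has at most $m$ bits of entropy given $B$. Hence, for any listed sets $A,A'$ of nodes,
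\begin{equation}\label{eq:indep}
H_*(X^\li_A|X^\li_{A^c})\ge m\E|A|-\eta',\qquad I_*(X^\li_A;X^\li_{A'}|X^\li_{A\cap A'})\le\eta' .
\end{equation}
The second bound follows from the first, applied to $A\setminus A'$.

Let $\xi'$ be one of the flipped vectors. It has the same joint law with $X$ as $\xi$. Condition on $(X^\rr,X^\ee,\Theta')$. Then $X^\li$ has entropy at most $h_\li$ given the first part of $R(\xi')$, and at least $h_\li-\eta'$ given both parts. So the second part has entropy at most $\eta'$ given the first.

Let $A$ lie in one class, and flip the $t$-th noise bit of all its nodes. The first part of $R(\xi')$ is determined by $R(\xi)$ and the input lines in $N_t(A)=\bigcup_{a\in A}N_t(a)$. The two second parts evaluate every state line of $A$ at two distinct points. Therefore
\[
H_*(S^\li_A|X^\li_{N_t(A)})\le\eta',\qquad t=1,2,3.
\]
Apply the inequality $H(S|C)\le H(S|V_1,C)+H(S|V_2,C)+I(V_1;V_2|C)$ twice, using \eqref{eq:indep}. By \eqref{eq:meet} and the choice of the classes, this gives $H_*(S^\li_A|X^\li_{A^+})\le5\eta'$, where $A^+$ is the set of successors. Summing over the classes, we obtain for a general $A$
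\begin{equation}\label{eq:succ}
H_*(S^\li_A|X^\li_{A^+})\le5\chi\eta' .
\end{equation}

\emph{Step 4: Only cycles make checks redundant.}
Let $G$ be the set of nodes whose check is delivered, and let $\Gamma_A$ be the checks of a set $A$. Given $X$, the set $G$ contains each active node independently with probability $\kappa$. We construct disjoint sets $G_1,\dots,G_Q$, each with this law. Every open node joins each $G_q$ with probability $\kappa$, and joins at most one of them. On every closed cycle we couple the $Q$ samples so that at most one is nonempty, which is possible because $Q\ell_*\kappa\le1$. These choices are independent for different open nodes and closed cycles.

Form $G^*$ from $\bigcup_qG_q$ by two kinds of deletion. Delete one node from each closed cycle that lies entirely in the union. For a cycle of length $\ell$ this has probability $Q\kappa^\ell$. Also delete each open node $a=(i,p)$ that lies in the union together with its next $\ell(p)$ successors. Such nodes are distinct because $a$ is open, and they are all open because the successor map is injective. This deletion thus has probability at most $(Q\kappa)^{\ell(p)+1}\le Qr_a/2$. Hence $\E|G^*|\ge Q\nu$, where
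\[
\nu=\E\Big[\kappa N_{\rm act}-\sum_{a\text{ closed}}r_a-\frac12\sum_{a\text{ open}}r_a\Big].
\]
Every successor walk leaves $G^*$, or ends, within $\ell_*$ steps. Split $G^*$ into $\ell_*$ layers according to the number of steps. Given $\Gamma_{G^*}$ and the input lines outside $G^*$, we recover the layers in turn. By \eqref{eq:succ}, the state lines of a layer cost at most $5\chi\eta'$ bits. The checks then give the slopes of its input lines, and $B$ gives one value of each. With \eqref{eq:indep}, this shows
\[
H_*(\Gamma_{G^*})\ge m\E|G^*|-(5\chi\ell_*+1)\eta'\ge Q(m\nu-\eta').
\]
Each $(X,\xi,G_q)$ has the law of $(X,\xi,G)$. Therefore
\begin{equation}\label{eq:checks}
H(\Gamma_G|B,G)\ge\frac1Q\sum_qH_*(\Gamma_{G_q})\ge\frac1QH_*(\Gamma_{G^*})\ge m\nu-\eta-O(n).
\end{equation}

\emph{Step 5: Conclusion.}
By \eqref{eq:ideal}, $H(\Lambda^*,X^\li[\Lambda^*]\mid K)=O(n)$. Also $H(X^\rr,X^\ee|K)\le h_\rr$, and $Z$ contains $\xi$, $S^\li[\xi]$, $G$ and $\Gamma_G$. With \eqref{eq:checks}, we get
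\begin{align*}
H(X|Z,K)&\le h_\rr+H(X^\li|B,G,\Gamma_G)+O(n)\\
&\le h_\rr+h_\li-\eta-H(\Gamma_G|B,G)+O(n)\le h_\rr+h_\li-m\nu+O(n).
\end{align*}
Comparison with \eqref{eq:star} and Lemma \ref{lem:cyc} yield
\[
nm_0\le m\Big(nr-\frac12\E\sum_{a\text{ open}}r_a\Big)+O(n)\le nm(r-2\epsilon_2)+O(n).
\]
This contradicts $m_0=\lfloor m(r-\epsilon_2)\rfloor$ once $m$ exceeds a computable bound.
\end{proof}

\subsection{A positive secrecy rate when the machine does not halt}
Say that two inputs \emph{conflict} if no output of Bob's channel is possible for both. Let $X$ and $X'$ be independent uniform inputs, and let $E$ be an independent bit with $\Pr\{E=1\}=\rho=1/\log|\cX|$. If $E=1$ and $X,X'$ conflict, let $A$ be the unordered pair $\{X,X'\}$ and let $\Psi=(A,X)$. Otherwise let $A=\Psi=\emptyset$. Then $H(\Psi|A,Y)=0$, so Theorem \ref{th:ach} with one layer gives
\[
C_S\ge\inf_n\min_{f\in\cF_n}\tfrac1nH(\Psi^n|A^n,Z_f^n).
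\]
Fix $f$. Let $O_i$ consist of $Z_f^n$, the bits $E_k$ with $k\ne i$, and the inputs $X_k$ with $k\ne i$ and $E_k=1$. Let $q_i$ be the posterior law of $X_i$ given $O_i$. Choose a guess $\hat X_i(O_i)$ that minimizes the probability $\delta_i$ of a conflict with $X_i$. It is at least as good as a sample from $q_i$. Using $h_2(t)\ge2\min(t,1-t)$ and summing over unordered conflicting pairs, we obtain
\[
H(\Psi^n|A^n,Z_f^n)\ge\sum_iH(\Psi_i|A_i,O_i)\ge\frac\rho{|\cX|}\sum_i\E\sum_{\{x,x'\}}2\min\{q_i(x),q_i(x')\}\ge\frac\rho{|\cX|}\sum_i\delta_i .
\]
Suppose that $\sum_i\delta_i\le\rho n$. The guesses have entropy at most $2n$ given $Z_f^n$. Replacing the conflicting guesses by the true inputs costs at most another $2n$ bits. After this replacement, $\hat X_i$ and $X_i$ give Bob the same output for some $\lambda=\Lambda_i$. Specifying $\Lambda$ costs $n|\cB|$ bits, which contradicts Lemma \ref{lem:sound}.

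Hence $C_S\ge\rho^2/|\cX|$. Finally, group $\lceil|\cX|/\rho^2\rceil$ channel uses into one letter. The codes and strategies are unchanged. The new channel has capacity zero if $\mathcal M$ halts and at least one otherwise. \hfill$\square$

\section{Proof of Theorem \ref{th:ach}}\label{ap:ach}
Fix a chain, let $A_0$ be constant, and put $A_{r+1}=\Psi$. The numbers $h_k=\max_\theta H(\Psi|A_k,Y_\theta)$ are nonincreasing in $k$, and $h_{r+1}=0$. The value of the chain in \eqref{eq:R} is
\[
R_0=\inf_n\min_{f\in\cF_n}\max_{k\in[r]}\Big[\tfrac1nH(\Psi^n|A_k^n,Z_f^n)-h_k\Big].
\]
Randomized strategies do not lower this infimum. Indeed, revealing Jim's randomness lowers the entropies, and every rational mixture of strategies is realized by concatenation. Fix $0<R<R'<R_0$ and $\gamma>0$ with $R+(r+4)\gamma<R'$.

\subsection{Codebook Generation}
Consider first an ideal experiment in which $(\Psi^n,X^n)$ is i.i.d. Draw independent two-universal hash functions $g_0,\dots,g_r,g$. For $0\le k\le r$, let $F_k=g_k(A_{k+1}^n)$ have $\lceil n(h_k-h_{k+1}+\gamma)\rceil$ bits. Let $g(\Psi^n)$ have $\lceil nR\rceil$ bits. For large $n$, the length of $(F_k,\dots,F_r)$ lies between $n(h_k+\gamma)$ and $n(h_k+(r+2)\gamma)$.

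For a message $j\in\{0,1\}^{\lceil nR\rceil}$, put $D=g(\Psi^n)\oplus j$. Let $U$ consist of the hash functions, $F=(F_0,\dots,F_r)$ and $D$.

In the actual code, the hash functions and $F$ have their ideal joint law, while $D$ is uniform and independent of them. Alice draws $X^n$ from its ideal conditional law given $U$ and $j$, or arbitrarily if that law is undefined.

\subsection{Error Analysis}
Bob looks for the unique $\psi^n$ that matches $F$ and whose empirical conditional entropy given $(a_k^n,Y^n)$ is at most $h_k+\gamma/2$ for $k=0,\dots,r$. He outputs $D\oplus g(\psi^n)$.

Work in the ideal experiment. Given $X^n$, the pairs $(\Psi_i,Y_i)$ are independent. Let $\theta$ be the conditional type of $f(X^n)$ given $X^n$. By Hoeffding's inequality, the type of $(\Psi^n,Y^n)$ is close to the law of $(\Psi,Y_\theta)$ with probability tending to one, uniformly in $f$. So the true sequence passes the test.

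For a competitor, let $k$ be the largest index with $a_k^n=A_k^n$. At most $(n+1)^{O(1)}2^{n(h_k+\gamma/2)}$ such competitors pass the entropy test. Each differs from the truth in all later layers. As the hash functions are independent of $(\Psi^n,Y^n)$, each matches $F_k,\dots,F_r$ with probability at most $2^{-n(h_k+\gamma)}$. The error therefore vanishes uniformly in $f$ and $j$.

\subsection{Leakage Analysis}
\begin{lem}\label{lem:strong}
There is $c>0$ such that, for all $n$ and $f\in\cF_n$, the event
\[
\Omega=\big\{P(\Psi^n|A_k^n,Z_f^n)\ge2^{-n(h_k+R')}\text{ for all }k\in[r]\big\}
\]
has probability less than $2^{-cn}$.
\end{lem}
\begin{proof}
Let $Z_i(s)$ be the output that position $i$ would produce in state $s$. The tuples $T_i=(\Psi_i,X_i,(Z_i(s))_s)$ are i.i.d. Suppose that $\Pr\Omega\ge2^{-cn}$. Let $\tilde T^n$ have the law of $T^n$ given $\Omega$, which has divergence at most $cn$ from the original law.

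Couple $X^n$ and $\tilde X^n$ by Lemma \ref{lem:marton}. Given their values $x^n,\tilde x^n$, couple the conditional laws of $T^n$ and $\tilde T^n$ through the product law of $T^n$ given $X^n=\tilde x^n$. Use Lemma \ref{lem:marton} again for the second half of this coupling. By the chain rule for divergence, $\E d_H(T^n,\tilde T^n)\le2n\sqrt c$. Moreover, $\tilde X^n$ depends on $T^n$ only through $X^n$.

Jim can thus generate $\tilde X^n$ and play $f(\tilde X^n)$. The resulting output agrees with $\tilde Z_f^n$ wherever $T_i=\tilde T_i$. Since entropy is at most cross entropy,
\[
H(\tilde\Psi^n|\tilde A_k^n,\tilde Z_f^n)\le n(h_k+R')\qquad\text{for all }k\in[r].
\]
By Fano's inequality, applied letter by letter, the same bounds hold for the randomized strategy up to $n\,o(1)$ as $c\to0$. For small $c$ this contradicts $R'<R_0$.
\end{proof}

For fixed hash functions and every $k$,
\[
P(\Psi^n|Z_f^n,F)\le P(\Psi^n|A_k^n,Z_f^n,F)=\frac{P(\Psi^n|A_k^n,Z_f^n)}{P(F_k,\dots,F_r|A_k^n,Z_f^n)} .
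\]
The denominator is below $2^{-n(h_k+(r+3)\gamma)}$ with probability at most $2^{-n\gamma}$. By Lemma \ref{lem:strong}, the left side is at most $2^{-n(R+\gamma)}$ except with exponentially small probability. By Lemma \ref{lem:hash}, $D$ is exponentially close to being uniform and independent of the hash functions, $F$ and $Z_f^n$. This holds uniformly in $f$ and $j$.

The actual and ideal experiments are therefore exponentially close for every message, so the maximal error vanishes. Also, the law of $(U,Z_f^n)$ given $J=j$ is exponentially close to a law that does not depend on $j$. Since $\log J_n=O(n)$, continuity of conditional entropy gives $I(J;U,Z_f^n)\to0$, uniformly in $f$ and in the message distribution. \hfill$\square$

\section{Proof of Theorem \ref{th:cap}}\label{ap:cap}
By Theorem \ref{th:ach}, the formula follows from $C_S\le R_m^*$ for every $m$ and $\inf_mR_m^*\le R^*$. Write $Y=Y_{\theta^*}$. The minima over $\theta$ in \eqref{eq:R} and \eqref{eq:Rm} are attained at $\theta^*$.

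\subsection{Probing a code at random positions}
Fix $m$ and codes that achieve a rate $R>0$. Let $\Omega_n$ be events determined by $\Xi=(U,J,X^n)$, with probabilities at least $\beta>0$. Conditioning on $\Omega_n$ lowers $H(J|U)$ by at most $\log(1/\beta)$ and multiplies the average error by at most $1/\beta$. It turns a leakage $l$ into at most $(l+1)/\beta$. Since Jim can create $W_{\theta^*}$ by randomizing, the conditional laws satisfy
\begin{equation}\label{eq:good}
I(J;Y^n|U)\ge nR-o(n),\qquad\max_fI(J;Z_f^n|U)=o(n).
\end{equation}

A \emph{probe} is a channel with input alphabet $\cX^m$. The set $\cT_0$ consists of the identity, denoted by $0$, the channel $W_{\theta^*}^m$, denoted by $W$, and Eve's channels under the strategies $f\in\cF_m$, denoted by $f$.

Let $N=\lfloor n/m\rfloor$, and let $c$ be a vector of nonnegative integers indexed by probes, with sum $|c|\le N$. Choose $|c|$ disjoint ordered $m$-tuples of positions uniformly at random, and apply the probe $\tau$ to $c_\tau$ of them. The \emph{view} $\mathsf V_c$ consists of $U$, the tuples and the outputs. Put
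\[
\iota(c)=-\log P(\text{outputs}\mid U,\text{tuples}),\qquad H(c)=\E\iota(c),\qquad\partial_\tau H(c)=H(c+e_\tau)-H(c),
\]
where $e_\tau$ is a unit vector. The increment $\partial_\tau H(c)$ is the entropy of the output of $\tau$ on a fresh tuple, given that tuple and $\mathsf V_c$. It is bounded, and it does not increase when probes are added or replaced by the identity.

Let $I$ be a uniform unprobed position, and let $\mu_c$ be the law of the posterior $P(X_I=\cdot\mid I,\mathsf V_c)$. For a law $\mu$ of posteriors, define
\[
h_\tau(\mu)=\int H\big((q_1\otimes\dots\otimes q_m)\tau\big)\,d\mu(q_1)\cdots d\mu(q_m).
\]
The quantities $\iota'$, $H'$ and $\mu'_c$ are defined in the same way, with $(U,J)$ in place of $U$.

\begin{lem}\label{lem:lin}
Let $\epsilon,\delta\in(0,1/5)$ and $K=\lfloor\delta N\rfloor$. There are events $\Omega_n$ as above such that the following holds under the conditional laws, for large $n$. For all $\tau\in\cT_0$ and all $c$ indexed by $\cT_0$ with $|c|\le N-4K$,
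\begin{equation}\label{eq:lin}
\frac1K\sum_{k=0}^{2K-1}\big|\partial_\tau H(c+ke_0)-h_\tau(\mu_{c+ke_0})\big|\le\epsilon .
\end{equation}
The same holds for $H'$ and $\mu'$.
\end{lem}
\begin{proof}
\emph{Additional probes.}
Let $\sigma$ be a channel with binary output that acts on the first letter of a tuple. Then $h_\sigma$ is linear and weakly continuous. These functionals separate laws. To see this, take $\sigma(1|x)=a+tw(x)$ and differentiate in $t$. Since $h_2$ is not a polynomial, this recovers all moments $\int(q\cdot w)^jd\mu(q)$. By compactness there are a finite set $\Sigma$ of such probes and a constant $\Gamma$ with
\begin{equation}\label{eq:sep}
|h_\tau(\mu)-h_\tau(\nu)|\le\frac\epsilon4+\Gamma\sum_{\sigma\in\Sigma}|h_\sigma(\mu)-h_\sigma(\nu)|\qquad\text{for all }\mu,\nu\text{ and }\tau\in\cT_0 .
\end{equation}
Put $\cT=\cT_0\cup\Sigma$. The constants in $O(\cdot)$ depend only on $\cT$ and $\Gamma$.

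\emph{Choice of $\Omega_n$.}
Generate the tuples by a uniform permutation, and the outputs by independent noise variables. A transposition, or the resampling of one noise variable, affects at most two tuples. It changes $\iota(c)$ by a difference of two terms of the form $-\log P(\text{their outputs}\mid\text{rest of the view})$. Such terms have bounded second moments, because the alphabets are finite. Lemma \ref{lem:ds} and the Efron--Stein inequality give $\E\operatorname{Var}(\iota(c)|\Xi)=O(n)$. The same holds for $\iota'$.

Fix $\zeta>0$, and consider the boundedly many $c$ whose entries are multiples of $\lceil\zeta N\rceil$. The variables $\E[\iota(c)|\Xi]/N$ and $\E[\iota'(c)|\Xi]/N$ are nonnegative and have bounded means. By Markov's inequality and the pigeonhole principle, there is an event $\Omega_n$, of probability bounded below, on which each of them varies by at most $\zeta$.

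Conditioning on $\Omega_n$ changes the function $\iota(c)$ by $\log P(\Omega_n|U)-\log P(\Omega_n|\mathsf V_c)$. Since $-t\log t\le1$, the conditional mean of the absolute change is at most $2/\Pr\Omega_n$. Rounding a general $c$ down to the grid lowers $\iota$ by a nonnegative amount of mean $O(\zeta N)$. Thus, under the conditional law and for large $n$,
\begin{equation}\label{eq:conc}
\E|\iota(c)-H(c)|=O(\zeta N)\qquad\text{for all }c,
\end{equation}
and likewise for $\iota'$. The rest of the proof is the same for both. An \emph{average} will mean an average over the points $c+ke_0$ with $0\le k<2K$.

\emph{Independence within a tuple.}
Let $G_\tau$ be the entropy of a fresh output of $\tau$, given its tuple and the realized view. Then $\E G_\tau=\partial_\tau H$. Let $\hat\mu$ be the empirical law of the posteriors of the unprobed positions, so that $\E\hat\mu=\mu$.

Put $g(c)=H(X_I|I,\mathsf V_c)$. The expected divergence between the posterior of a fresh tuple and the product of its marginals is
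\[
mg(c)-\partial_0H(c)\le m\,[g(c)-g(c+e_0)].
\]
Its average is $O(1/K)$, by telescoping. Sampling $m$ unprobed positions with or without replacement differs by $O(1/K)$ in total variation. Pinsker's inequality and continuity of entropy now show that
\begin{equation}\label{eq:prod}
\E|G_\tau-h_\tau(\hat\mu)|\quad\text{has average }o(1),\text{ uniformly in $c$ and }\tau\in\cT.
\end{equation}

\emph{Concentration of $G_\tau$.}
Let $M=\lfloor\gamma N\rfloor$ with $0<\gamma<\delta$, and let $\Delta=\iota(c+Me_\tau)-\iota(c)$. Subadditivity gives $\E[\Delta|\mathsf V_c]\le MG_\tau$. Monotonicity gives $\E\Delta\ge M\partial_\tau H(c+Me_0)$. By \eqref{eq:conc},
\[
\E\big(\partial_\tau H(c+Me_0)-G_\tau\big)^+=O(\zeta/\gamma).
\]
Consequently,
\[
\E|G_\tau-\E G_\tau|=2\E(\E G_\tau-G_\tau)^+\le2[\partial_\tau H(c)-\partial_\tau H(c+Me_0)]+O(\zeta/\gamma).
\]
By telescoping, the average of this bound is $O(\gamma/\delta+\zeta/\gamma)$.

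For $\sigma\in\Sigma$, linearity gives $\E h_\sigma(\hat\mu)=h_\sigma(\mu)$. So by \eqref{eq:prod}, the average of $\E|h_\sigma(\hat\mu)-h_\sigma(\mu)|$ obeys the same bound up to $o(1)$. By \eqref{eq:sep} and \eqref{eq:prod}, the left side of \eqref{eq:lin} is at most $\epsilon/2+O(\gamma/\delta+\zeta/\gamma)+o(1)$. Choose $\gamma$ and then $\zeta$ small.
\end{proof}

\subsection{Converse}
Work under the laws of Lemma \ref{lem:lin}, and put
\[
\Phi(c)=\frac1K\sum_{k=0}^{K-1}\big[H(c+ke_0)-H'(c+(K+k)e_0)\big].
\]
This differs from $I(J;\mathsf V_c|U)$ by at most $2\delta n\log|\cX|$. Start with $N-4K$ probes $W$, and replace them one at a time by probes from $\cF_m$. By \eqref{eq:good}, $\Phi$ is at least $nR-O(\delta n)$ at the start. It is at most $O(\delta n)$ at the end, since for fixed tuples the final outputs are part of Eve's output under a strategy in $\cF_n$. We show that each replacement can be chosen to lower $\Phi$ by at most $mR_m^*+4\epsilon$.

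Let $c$ be the current vector with one probe $W$ removed. Put $\mu_k=\mu_{c+ke_0}$ and $\nu_k=\mu'_{c+(K+k)e_0}$. By Lemma \ref{lem:lin}, every $f\in\cF_m$ satisfies
\begin{equation}\label{eq:drop}
\Phi(c+e_W)-\Phi(c+e_f)\le\frac1K\sum_{k=0}^{K-1}\big[h_W(\mu_k)-h_W(\nu_k)-h_f(\mu_k)+h_f(\nu_k)\big]+4\epsilon .
\end{equation}
Couple the views so that they are nested, and let $I$ be uniform among the positions not probed in the largest one. Define
\[
X=X_I,\qquad A_k=(I,\mathsf V_{c+ke_0}),\qquad\Psi_k=(I,J,\mathsf V_{c+(K+k)e_0}),\qquad\Psi=(T,\Psi_T),
\]
where $T$ is independent and uniform on $\{0,\dots,K-1\}$. Then $(A_0,\dots,A_{K-1},\Psi,X)$ is a chain. For $m$ independent copies of it, we claim that
\begin{equation}\label{eq:mix}
H(Z_f^m|\Psi^m)\ge\frac1K\sum_kH(Z_f^m|\Psi_k^m)=\frac1K\sum_kh_f(\nu_k).
\end{equation}
Order the variables $\Psi_{l,i}$ first by the level $l$ and then by the copy $i$. Let $d_{l,i}$ be the entropy of $\Psi_{l,i}$ given $Z_f^m$ and all earlier variables. The chain rule gives
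\[
H(\Psi_{k_1,1},\dots,\Psi_{k_m,m}|Z_f^m)\ge\sum_i\sum_{l\le k_i}d_{l,i},
\]
with equality when all $k_i$ are equal. The right side and the unconditional entropy $\sum_iH(\Psi_{k_i})$ both have the same mean for independent uniform $k_i$ as for a common uniform $k$. This proves \eqref{eq:mix}.

For the memoryless probe $W$, the analogue of \eqref{eq:mix} is an equality. So the right side of \eqref{eq:drop} is at most
\[
\frac mK\sum_k\big[I(\Psi;Y|A_k)-L_f(A_k)\big]+4\epsilon .
\]
The chain does not depend on $f$. By \eqref{eq:Rm}, some $f\in\cF_m$ makes this at most $mR_m^*+4\epsilon$. Summing over the replacements and using $R_m^*\ge0$, we obtain $R\le R_m^*+4\epsilon+O(\delta)$. Hence $C_S\le R_m^*$.

\subsection{Passage to unbounded strategies}
For $f\in\cF_m$, put $u_f(A)=\frac1mH(Z_f^m|A^m)$, so that $L_f(A_k)=u_f(A_k)-u_f(\Psi)$. Partition the simplex on $\cX$ into finitely many convex cells on which entropy varies by at most $\epsilon$. Let $\bar A$ be the cell that contains the posterior $P_{X|A}$. Then
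\begin{equation}\label{eq:quant}
0\le u_f(\bar A)-u_f(A)\le I(X;A|\bar A)\le\epsilon\qquad\text{for all }f\in\cF.
\end{equation}
Fix a law $P$ of $X$. If the channels $P_{\bar A|X}$ and $P_{\bar A'|X}$ are close, we can couple $\bar A$ and $\bar A'$ to agree with high probability. Then $|u_f(\bar A)-u_f(\bar A')|\le H(\bar A|\bar A')+H(\bar A'|\bar A)$ is small, uniformly in $f$. Up to any accuracy, the bounded functions $u_f$ are thus determined by their values at finitely many $A$.

Hence there is a finite set $\cF'\subset\cF$ such that every $u_f$ is within $\epsilon$ of some $u_{f'}$ with $f'\in\cF'$, uniformly over all $A$ with $X\sim P$. By repetition, we may give all members of $\cF'$ the same length $m'$.

Let $R<\inf_mR_m^*$. For each $m$, take a chain and weights whose value in $R^*_{m!}$ exceeds $R$. Along a subsequence, the laws of $X$ converge to some $P$. Choose $\cF'$ for this $P$. For large $m$ in the subsequence, $m'$ divides $m!$, so the weighted sum in \eqref{eq:Rm} exceeds $R$ for all $f\in\cF'$.

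We can give $X$ the law $P$ by changing it with probability $o(1)$. Since $m'$ is fixed, these sums change by $o(1)$. By the choice of $\cF'$, the weighted sum is then at least $R-2\epsilon-o(1)$ for every $f\in\cF$. So is the maximum over $k$. Thus $R^*\ge\inf_mR_m^*$.

\subsection{Computability of $R_m^*$}
Let the main channel be state-independent. By Carath\'eodory's theorem, $|\cF_m|+1$ layers suffice in \eqref{eq:Rm}. Replace $A_k$ by $(\bar A_1,\dots,\bar A_k)$ and $\Psi$ by $(\bar A_1,\dots,\bar A_r,\bar\Psi)$. By \eqref{eq:quant} and its analogue for $Y$, the objective changes by at most $2\epsilon$. All alphabets now have computable sizes. What remains is the maximum of a computable continuous function over a product of simplices, which can be computed to any precision. \hfill$\square$

\end{document}
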